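# Tight Mistake Bounds for the Second-Order Perceptron in Hyperbolic Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Chien, Tabaghi, Peng and Milenkovic adapted the second-order perceptron to the Poincaré ball and observed that it needs far fewer updates than the first-order method. We determine how much of this advantage can be guaranteed. Suppose that the data lie within distance $D$ of the reference point and have margin $\varepsilon$, and let $\gamma=\sinh\varepsilon/\sinh D$. In every dimension $n\ge3$, the best regularization yields $\Theta\big(\frac n\gamma\log(1+\frac1{n\gamma})\big)$ mistakes in the worst case. For fixed $n\ge 3$ and fixed normalized regularization, the worst case is $(1+o(1))\frac{n-1}{4\gamma}\log\frac1\gamma$ as $\gamma\to0$. The Poincaré disk is an exception: there the optimal order is $\gamma^{-1}\sqrt{\log(1/\gamma)}$. A dimension-free guarantee requires normalized regularization of order at least $1/\gamma$, and the pseudo-inverse variant used in the experiments has no bound in terms of $n$ and $\gamma$ at all. The main tool is a lifting procedure that uses extra coordinates to turn weakly correct predictions into mistakes. All results also hold for the Euclidean second-order perceptron.

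## I. Introduction

Hyperbolic spaces represent trees with low distortion in very few dimensions [1], which makes them attractive for classifying hierarchical data. Pan et al. [2] showed that a weighted logarithmic map carries perceptron algorithms over to the Poincaré ball. Their first-order perceptron makes at most $\gamma^{-2}$ mistakes, where $\gamma=\sinh\varepsilon/\sinh D$. For a fixed margin, this bound grows as $e^{2D}$.

Their second-order perceptron does much better in experiments. In one setting it averages 818 updates, against $1.34\times10^5$ for the first-order method [2, Table II]. Its guarantee [2, Theorem V.1], however, involves the spectrum of the points on which it errs, and this is known only after the run. How small a bound can hold in terms of the dimension, the radius and the margin?

We answer this question with matching upper and lower bounds. In the table, the regularization parameter $a$ is measured in units of $\sinh^2D$, and $c>0$ is an absolute constant.

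| Setting | Worst-case number of mistakes |
|---|---|
| $n\ge3$, best $a$ | $\Theta\big(\frac n\gamma\log(1+\frac1{n\gamma})\big)$ |
| $n\ge3$ and $a>0$ fixed, $\gamma\to0$ | $(1+o(1))\frac{n-1}{4\gamma}\log\frac1\gamma$ |
| $n=2$, best $a$ | $\Theta\big(\gamma^{-1}\sqrt{\log(1/\gamma)}\big)$ |
| $n$ unrestricted, $a\ge4/\gamma$ | $\Theta(\gamma^{-2})$ |
| $n$ unrestricted, $a<c/\gamma$, $\gamma$ small | unbounded |
| $n\ge2$, $a=0$ | unbounded |

Thus, for fixed $n$ and $\varepsilon$, second-order information improves $e^{2D}$ to $De^D$, or to $\sqrt D\,e^D$ in the disk, and no further. With too little regularization it can be arbitrarily worse than the first-order method.

Section II discusses earlier work, and Section III reduces the problem to one about sequences of vectors. Section IV contains the main results. Section V treats variants of the algorithm. The longer proofs are in the Appendix.

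## II. Relevance and Related Work

Four points in the disk already show that exponential growth in $D$ is unavoidable. Two of them bias the classifier slightly, and the other two are then misclassified in alternation, for a total of at least $1/(8\gamma)$ mistakes (Theorem V.2). Obtaining the correct dependence on $n$, $a$ and $\log(1/\gamma)$ requires a different construction.

The second-order perceptron and its log-determinant analysis are due to Cesa-Bianchi, Conconi and Gentile [3]. Bounds that are linear in the inverse margin, up to a log-determinant factor, appear in Orabona, Cesa-Bianchi and Gentile [4]; see also [5] for a bandit version. The upper bound in Theorem IV.1 is a routine consequence of these ideas, and we include it for comparison. Our contributions are the lower bounds, the leading constant and the improved upper bound in the plane.

For the first-order perceptron, Novikoff's bound [6] is known to be tight already in the plane; see, e.g., [7]. We know of no corresponding worst-case result for the second-order method. Lower bounds that hold for all learners cannot provide one, since halving [8] over a net of normal vectors makes only $O(n\log(2/\gamma))$ mistakes. Regret lower bounds for online regression [4], [9] do not apply either, as they do not produce separable sequences on which every sign is predicted wrongly.

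Kotłowski [10] and Chen, Qian, Rakhlin and Zhivotovskiy [11] showed that regret guarantees invariant under linear maps break down from dimension two onward. Theorem V.1 exploits the same invariance, under a margin constraint.

## III. Review of Hyperbolic Spaces and the Algorithm

**The Poincaré ball.** Let $d$ be the distance on the Poincaré ball $\mathbb B^n$ of curvature $-1$, and fix a reference point $p$. A unit vector $w$ defines the hyperplane $H_{w,p}=\{x:\langle\log_p x,w\rangle=0\}$ [12]. The weighted tangent vector used in [2] equals

$$\phi(x)=\sinh(d(p,x))\frac{\log_px}{\|\log_px\|},\qquad\phi(p)=0.$$

The map $\phi$ is a bijection onto $\mathbb R^n$, and $\sinh d(x,H_{w,p})=|\langle\phi(x),w\rangle|$ [2, Lemma IV.1].

**Assumption III.1.** There is a unit vector $w^\star$ such that every example $(x,y)\in\mathbb B^n\times\{\pm1\}$ satisfies $d(p,x)\le D$ and $y\langle\phi(x),w^\star\rangle\ge\sinh\varepsilon$.

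Assumption IV.1 of [2] implies this condition with $\tanh(D/2)=R_p$ in the notation used there. The two assumptions coincide for $p=0$.

**Mistake sequences.** Represent an example by $z=y\phi(x)/\sinh D$. The admissible vectors are exactly those with

$$\|z\|\le1,\qquad\langle z,w^\star\rangle\ge\gamma.\tag{1}$$

For $a>0$ and any sequence $z_1,z_2,\dots$, define

$$A_t=aI+\sum_{i\le t}z_iz_i^T,\qquad\xi_t=\sum_{i\le t}z_i,\qquad s_t=\xi_{t-1}^TA_{t-1}^{-1}z_t,\qquad g_t=z_t^TA_{t-1}^{-1}z_t.$$

We call $s_t$ the *score*. Suppose that Algorithm 4 of [2], with parameter $a\sinh^2D$, has erred on $z_1,\dots,z_{t-1}$. Its real-valued prediction on $z_t$, multiplied by the label, is $\xi_{t-1}^TA_t^{-1}z_t=s_t/(1+g_t)$. Correct predictions leave its state unchanged.

A *mistake sequence* is a sequence satisfying (1) with all $s_t\le0$. Every $z$ is realized by an example of either label, so a zero score can be made a mistake under any fixed convention for $\operatorname{sgn}(0)$. Hence the worst-case number of mistakes, $M(n,\gamma,a)$, is the supremum of the lengths of mistake sequences. The same quantity describes the Euclidean algorithm with radius $1$ and margin $\gamma$. Note that $M\ge1$.

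**The standard potential.** Put $u_t=\langle z_t,w^\star\rangle$ and

$$S_t=\sum_{i\le t}u_i,\quad V_t=a+\sum_{i\le t}u_i^2,\quad Q_t=\xi_t^TA_t^{-1}\xi_t,\quad L_t=\log\det(A_t/a).$$

For any sequence, the rank-one update formulas give

$$Q_t-Q_{t-1}=\frac{2s_t+g_t-s_t^2}{1+g_t},\qquad L_t-L_{t-1}=\log(1+g_t).\tag{2}$$

On a mistake sequence we therefore have $Q_t\le L_t$, as in [3]. The Cauchy–Schwarz inequality, $0<u_i\le1$ and the AM–GM inequality give, respectively,

$$S_t^2\le V_tL_t,\qquad V_t\le a+S_t,\qquad L_t\le n\log\Big(1+\frac t{an}\Big).\tag{3}$$

Throughout, $\ell=\log(1/\gamma)$ and $\log_+=\max\{\log,0\}$. We often use $\log(1+\nu)\le\nu/\sqrt{1+\nu}\le\sqrt\nu$ for $\nu\ge 0$.

## IV. Mistake Bounds in Hyperbolic Spaces

### A. The Poincaré Second-Order Perceptron

Define

$$T_1(\kappa)=\frac n\gamma\log_+\frac\kappa{a\gamma},\qquad T_2=\frac1\gamma\sqrt{an\log\Big(1+\frac1{an\gamma^2}\Big)}.$$

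The quantity $T_2$ increases with $an$ and tends to $\gamma^{-2}$.

**Theorem IV.1.** *There are absolute constants $c,\gamma_0>0$ such that for all $n\ge3$, $a>0$ and $\gamma\le\gamma_0$,*

$$c\max\{T_1(c),T_2\}\le M(n,\gamma,a)\le4\max\{T_1(4),T_2\}.$$

*The upper bound holds for every $n$ and every $\gamma\le1$.*

**Proof.** We begin with the upper bound. For a mistake sequence of length $k$, (3) gives $\gamma k\le S_k\le L_k+\sqrt{aL_k}$. Write $\chi=k/(an)$ and $\nu=1/(an\gamma^2)$.

If $\gamma k\le2L_k$, then $\chi\le\mu\log(1+\chi)$ with $\mu=2/(a\gamma)$. This forces $\mu>1$ and $\chi\le\mu^2$. Hence $\chi\le2\mu\log(2\mu)$, which says $k\le4T_1(4)$.

Otherwise $\gamma k\le2\sqrt{aL_k}$, so $\chi^2\le4\nu\log(1+\chi)$. Then $\chi\le4\nu$ and $\chi^2\le16\nu\log(1+\nu)$, which says $k\le4T_2$.

The lower bound rests on two lemmas, proved in the Appendix. Split $z_t=(v_t,q_t)$ with $q_t\in\mathbb R^m$, and call $(v_t)$ the *base sequence*. Let $P_t,\zeta_t,\sigma_t,h_t$ be the analogues of $A_t,\xi_t,s_t,g_t$ for the base sequence. Set

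$$B_t=\Big(\sum_{i\le t}q_iv_i^T\Big)P_t^{-1},\qquad G_t=aI+\sum_{i\le t}q_iq_i^T-B_tP_tB_t^T,$$

$$\theta_t=\sum_{i\le t}q_i-B_t\zeta_t,\qquad r_t=q_t-B_{t-1}v_t.$$

The first lemma is standard least-squares algebra.

**Lemma IV.1.** *Whenever $A_{t-1}\succ0$, we have $\det A_t=\det P_t\det G_t$, $Q_t=\zeta_t^TP_t^{-1}\zeta_t+\theta_t^TG_t^{-1}\theta_t$, and*

$$s_t=\sigma_t+\theta_{t-1}^TG_{t-1}^{-1}r_t,\qquad g_t=h_t+r_t^TG_{t-1}^{-1}r_t,\tag{4}$$

$$\theta_t=\theta_{t-1}+\frac{1-\sigma_t}{1+h_t}r_t,\quad G_t=G_{t-1}+\frac{r_tr_t^T}{1+h_t},\quad B_t=B_{t-1}+\frac{r_tv_t^TP_{t-1}^{-1}}{1+h_t}.\tag{5}$$

The second lemma says that the extra coordinates can cancel small positive base scores. Each coordinate cancels scores of size $\tau$ for about $\tau^{-1}\log(1/(a\tau))$ rounds. A *run* is a block of consecutive equal vectors.

**Lemma IV.2 (Lifting).** *Let $K\ge2$, $b>0$ and $0<\tau\le1/(32K)$. Let $z_1,\dots,z_{j-1}$ be given, with $A_{j-1}=\operatorname{diag}(P_{j-1},bI)$, and let $v_j,\dots,v_k$ have norm at most $1/2$. Suppose that*

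1. *$\sigma_j\le\|\theta_{j-1}\|^2/b\le2\tau$, and $\sigma_t\le\tau$ for $j\le t\le k$;*
2. *$v_j,\dots,v_k$ splits into runs whose first indices $t$ satisfy $\sum_t\|P_{t-1}^{-1}v_t\|\le K$;*
3. *$100K^2b\tau\exp(32K\tau k/m)\le1$.*

*Then there are $q_j,\dots,q_k\in\mathbb R^m$ such that $\|z_t\|\le1$ and $s_t\le0$ for $j\le t\le k$.*

We always take $w^\star$ in the base space, so lifting preserves margins.

*The term $T_2$ for $a\ge1$.* This step needs only $n\ge2$ and $\gamma\le1/2$. Take the one-dimensional base $v_t=\gamma$, with $j=1$, $m=n-1$, $b=a$, $K=2$ and $\tau=k\gamma^2/a$. Conditions 1 and 2 are immediate. If $k\le T_2/400$, then

$$400k\gamma^2\le\sqrt{\log(1+\nu)/\nu}\le(1+\nu)^{-1/4},\qquad\frac{64\tau k}{n-1}\le\frac14\log(1+\nu).$$

So $\tau\le1/64$ and condition 3 holds. Since $M\ge1$, rounding loses at most a factor of two, and

$$M(n,\gamma,a)\ge T_2/800\qquad(n\ge2,\ a\ge1).\tag{6}$$

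*The term $T_1$.* We construct an infinite planar base sequence whose scores are all $O(\gamma)$. Let $w^\star=(e_1+e_2)/\sqrt2$. For $\gamma\le1/60$, choose a multiple $N$ of $12$ such that $\delta=1/N\in[\sqrt2\gamma,2\gamma]$. The two *short* vectors $\delta(2e_1-e_2)$ and $\delta(2e_2-e_1)$ have margin $\delta/\sqrt2\ge\gamma$. All other vectors below have margin at least $1/(12\sqrt2)$.

The sequence opens in one of two ways.

- If $a\ge1/144$, take $v_1=e_1/2$ and $j=1$.
- If $a<1/144$, take $v_1=e_1/3$, $v_2=e_2/12$ and then $N/12$ copies of $\delta(2e_1-e_2)$. Set $j=3$ and $q_1=q_2=0$. The first two scores vanish. The first coordinate of $P_2^{-1}\zeta_2$ is at most $3$ and the second is at least $6$, so $\sigma_3\le0$.

In both cases $\theta_{j-1}=0$, $\sigma_j\le0$ and $P_{j-1}\succeq I/144$. The opening keeps $\|\zeta\|\le1/2$ and ends at $\zeta=e_1/2$.

Epochs $i=0,1,\dots$ follow. Let $(e,e')=(e_1,e_2)$ for even $i$ and $(e_2,e_1)$ for odd $i$. Epoch $i$ consists of $4^iN$ copies of $\delta(2e'-e)$, followed by $4^i$ copies of $e/2$. The sum $\zeta$ moves as

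$$\tfrac12 4^ie\ \longrightarrow\ -\tfrac12 4^ie+2\cdot4^ie'\ \longrightarrow\ \tfrac12 4^{i+1}e'.$$

Throughout epoch $i$,

$$\|\zeta\|\le3\cdot4^i,\qquad P\succeq4^iI/576.\tag{7}$$

The second bound comes from the opening when $i\le1$, and from the copies of $e_1/2$ and $e_2/2$ in the two preceding epochs when $i\ge2$.

It follows that every short vector has score at most $1728\sqrt5\,\delta$. Only short vectors contribute to the off-diagonal entry of $P$, each by $-2\delta^2$, so $|P_{12}|\le3\delta4^i$ in epoch $i$. When $e/2$ is presented, $\zeta=-\alpha e+2\cdot4^ie'$ with $\alpha>0$. Its score is therefore at most

$$4^i|P_{12}|/\det P\le3\cdot576^2\,\delta.$$

Condition 1 thus holds with $\tau=2\cdot10^6\gamma$. Each epoch has two runs, so the sum in condition 2 is at most $72+576\sum_i4^{-i}\le K:=10^3$.

Let $c=10^{-15}$, $\gamma_0=c^2$, $b=a$ and $m=n-2$. Then $\tau\le1/(32K)$, and condition 3 holds whenever $k\le\frac{n-2}{32K\tau}\log\frac c{a\gamma}$. Using $n-2\ge n/3$ and $M\ge1$, we obtain $M\ge10^{-12}T_1(c)$.

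Finally, if $a<1$, then $T_2\le\gamma^{-1}\sqrt{3n\ell}\le n\ell/\gamma\le2T_1(c)$. Together with (6), this proves the theorem. ∎

### B. Discussion

The two sides of Theorem IV.1 agree up to a constant factor whenever $a\gamma\le c/2$ or $a\gamma\ge4$. Between these ranges the behavior changes qualitatively:

$$\sup_nM(n,\gamma,a)=\begin{cases}\infty,&a<c/\gamma,\\ \Theta(\gamma^{-2}),&a\ge4/\gamma.\end{cases}$$

In the units of [2], a dimension-free guarantee therefore needs regularization of order $\sinh^3D/\sinh\varepsilon$. The natural choice $\sinh^2D$, which is the squared radius of the feature vectors, is too small.

**Corollary IV.1.** *For $n\ge3$ and $\gamma\le1$, we have $\inf_{a>0}M(n,\gamma,a)=\Theta(n\Lambda/\gamma)$, where $\Lambda=\log(1+\frac1{n\gamma})$.*

**Proof.** For the upper bound, take $a=4/\gamma$ if $n\gamma\ge1$, and $a=n$ otherwise.

For the lower bound we may assume $\gamma\le\gamma_0$, since $n\Lambda/\gamma\le\gamma^{-2}$ and $M\ge1$. Put $\mu=1/(n\gamma)$. If $a\le cn\Lambda$, then $c/(a\gamma)\ge\mu/\Lambda\ge\sqrt{1+\mu}$, so $T_1(c)\ge n\Lambda/(2\gamma)$. If $a\ge cn\Lambda$, monotonicity and $\Lambda\le\mu$ give

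$$T_2\ge\frac n\gamma\sqrt{c\Lambda\log\Big(1+\frac{\mu^2}{c\Lambda}\Big)}\ge\sqrt c\,\frac{n\Lambda}\gamma.\qquad∎$$

Every round of our sequences is a mistake, so updating on correct rounds as well would change nothing. The lower bounds hence also apply to AROW [13] with parameter $a$, and to the signs of online ridge regression and the Vovk–Azoury–Warmuth forecaster [9], [14].

### C. The Poincaré Disk

The construction for $T_1$ uses a plane and at least one more coordinate. The third dimension is necessary, because in the disk the usual upper bound can be improved.

**Theorem IV.2.** *For $\gamma\le1/2$,*

$$M(2,\gamma,1)\le1+\frac{18}\gamma\sqrt{\log\frac9\gamma},\qquad\inf_{a>0}M(2,\gamma,a)=\Theta\Big(\frac1\gamma\sqrt{\log\frac1\gamma}\Big).$$

**Proof.** Let $a=1$ and $w^\star=e_1$. We show that $V$ stays bounded along any mistake sequence. Apply Lemma IV.1 with base $v_t=u_t$, so that $P=V$ and $\zeta=S$. Unindexed quantities refer to time $t-1$.

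We have $G=e^L/V$ and $\theta^2/G\le Q\le L$. Also $|B|\le S/V$, so $|r_t|\le1+S/V$. By (4), $s_t\le0$ implies

$$\frac{u_tS}V\le\Big(1+\frac SV\Big)\sqrt{LV}\,e^{-L/2}.$$

If $S\ge1$, then (3) gives $V\le2S$ and $S\le2L$. Hence

$$u_t\le6Le^{-L/2}\le9e^{-L/4}\le9e^{-S/8}.\tag{8}$$

Rounds with $S_{t-1}<1$ contribute at most $2$ to $\sum u_t^2$. Since $u_t=S_t-S_{t-1}\le1$, the remaining rounds contribute at most $9\int_1^\infty e^{-(s-1)/8}ds=72$. Thus $V\le75$ at all times.

In the last round $k$, either $S_{k-1}<1$, or (8) and $u_k\ge\gamma$ give $L_{k-1}\le4\log(9/\gamma)$. In both cases (3) yields $(k-1)\gamma\le S_{k-1}\le\sqrt{300\log(9/\gamma)}$. This proves the upper bound.

For the lower bound, (6) covers $a\ge1$, and we may assume that $\gamma$ is below a small constant. For $a<1$, set

$$b=a+\tfrac14,\qquad k=\big\lfloor\sqrt\ell/(1024\gamma)\big\rfloor,\qquad\tau=4\gamma(1+k\gamma).$$

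Start with $z_1=\frac12(\cos\psi,\sin\psi)$ and $z_2=\frac12(\sin\psi,-\cos\psi)$, where $\psi\in[\pi/4,\pi/3]$ solves $(\sin\psi-\cos\psi)^2=4b\tau$. Both scores vanish, $A_2=bI$ and $\theta_2^2/b=\tau$.

Continue with the base $v_t=\gamma$, whose scores are at most $\tau$. We have $64\tau k\le\ell/2$ and $\tau\le8\gamma\sqrt\ell$, so $400b\tau e^{64\tau k}\le4000\sqrt{\gamma\ell}\le1$. Lemma IV.2 with $j=3$, $m=1$ and $K=2$ gives $M\ge k$. ∎

### D. The Leading Constant

The constants in the lower bound of Theorem IV.1 are very crude. When $n$ and $a$ are fixed, we can identify the true constant.

**Theorem IV.3.** *Fix $n\ge3$ and $a>0$. As $\gamma\to0$,*

$$M(n,\gamma,a)=(1+o(1))\,\frac{n-1}{4\gamma}\log\frac1\gamma.$$

The proof is in the Appendix. The adversary first uses $n-2$ coordinates to make $Q$ large. This allows about $(n-1)\ell/4$ mistakes on points of margin close to $1$, which inflate $V$. The larger $V$ then slows the algorithm's progress on points of margin $\gamma$. The bound $V\le75$ is what rules out this strategy in the disk.

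## V. Variants of the Second-Order Perceptron

### A. The Pseudo-Inverse Variant

Following [3], the experiments in [2] set $a=0$ and predict with $\xi_{t-1}^TA_t^\dagger z_t$. Define $M(n,\gamma,0)$ accordingly.

**Theorem V.1.** *For all $n\ge2$ and $\gamma<1$, $M(n,\gamma,0)=\infty$.*

**Proof.** It suffices to work in a plane, with $w^\star=e_1$. Ignore the norm constraint at first. Fix $\gamma'\in(\gamma,1)$, and take $z_1=(\gamma,0)$ and $z_2=(\gamma',1)$. The first prediction is zero. So is the second, because $Z=[z_1\ z_2]$ is invertible and $Z^T(ZZ^T)^{-1}Z=I$.

From now on $A_t\succ0$, and Lemma IV.1 applies with the first coordinate as base. We have $\theta_2=\gamma(\gamma-\gamma')/(\gamma^2+\gamma'^2)\ne0$. Whenever $\theta_{t-1}\ne0$, take $v_t=\gamma$. By (4), $s_t<0$ for a half-line of values of $r_t$. By (5), at most one of these makes $\theta_t=0$. So the sequence can be extended to any length $k$.

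Now multiply all second coordinates by a small positive number, so that the $k$ vectors satisfy (1). This invertible linear map changes none of the predictions. ∎

### B. Other Weights and Adaptive Regularization

One might replace $\sinh d(p,x)$ in $\phi$ by another positive function of $d(p,x)$, or change $a$ during the run. Neither removes the exponential dependence on $D$.

**Theorem V.2.** *For $\gamma\le1/8$, there is a fixed sequence on four labeled points of $\mathbb B^2$, satisfying Assumption III.1, on which every such variant makes at least $1/(8\gamma)$ mistakes.*

**Proof.** Let $w^\star=e_1$ and $\rho=\sqrt{1-\gamma^2}$. Present $(\frac35,\frac45)$ and $(\frac45,-\frac35)$, and then alternate $(\gamma,-\rho)$ and $(\gamma,\rho)$. All four points lie at distance $D$ from $p$, so reweighting only rescales $a$. It therefore suffices to check each round for every $a\ge0$.

The first two predictions vanish by orthogonality. Put $b=1+a$. After $i$ further rounds, $A_{11}\ge b$, $A_{22}\le b+i$, and $\xi=(S,X)$ with $S=\frac75+i\gamma$. If the next vector is $(\gamma,q)$, then $(A_{12},X,q)$ equals $(0,\frac15,-\rho)$ or $(-\gamma\rho,\frac15-\rho,\rho)$. In both cases its score $s$ satisfies

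$$s\det A=A_{22}S\gamma+A_{11}Xq-A_{12}(Sq+X\gamma)\le b\big[(i+2)\gamma S-\rho/5\big].$$

This is negative when $(i+2)\gamma\le1/8$. Hence all rounds $t\le1+1/(8\gamma)$ are mistakes. ∎

## VI. Conclusion

We determined the worst-case order of the number of mistakes of the optimally tuned Poincaré second-order perceptron in every dimension $n\ge2$. We also found the leading constant for fixed $n\ge3$ and $a>0$. Any substantially better guarantee, such as one explaining the small counts observed on random data in [2], must use more than the dimension, radius and margin. We located the transition to dimension-free behavior only up to a constant factor, and its exact position remains open.

## Appendix

### Proof of Lemma IV.1

The map $U_t(v,q)=(v,q-B_tv)$ has determinant one and satisfies

$$U_tA_tU_t^T=\operatorname{diag}(P_t,G_t),\qquad U_t\xi_t=(\zeta_t,\theta_t),\qquad U_{t-1}z_t=(v_t,r_t).$$

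This gives (4) and the formulas for $\det A_t$ and $Q_t$.

Next, $B_tP_t=B_{t-1}P_t+r_tv_t^T$ and $P_t^{-1}v_t=P_{t-1}^{-1}v_t/(1+h_t)$, which gives the update of $B$. Consequently

$$\theta_t-\theta_{t-1}=r_t\big(1-v_t^TP_t^{-1}\zeta_t\big)=r_t\Big(1-\frac{\sigma_t+h_t}{1+h_t}\Big).$$

Finally, $G_t$ is the Schur complement of $P_t$ in $A_t$, and hence also in $U_{t-1}A_tU_{t-1}^T$. It therefore equals $G_{t-1}+(1-v_t^TP_t^{-1}v_t)r_tr_t^T$, and $1-v_t^TP_t^{-1}v_t=1/(1+h_t)$. ∎

### Proof of Lemma IV.2

Within a run $h_t$ does not increase, so condition 2 gives $1+h_t\le1+K/2\le K$. Also $1-\sigma_t\ge1/2$. By (5), we may prescribe $\theta_t$ freely by setting

$$r_t=\frac{1+h_t}{1-\sigma_t}(\theta_t-\theta_{t-1}),\qquad q_t=r_t+B_{t-1}v_t.\tag{9}$$

Choose $\theta_t$ to be an eigenvector of $G_{t-1}$ for its smallest eigenvalue, with length and sign such that

$$\theta_t^TG_{t-1}^{-1}\theta_t=2\tau,\qquad\theta_t^TG_{t-1}^{-1}\theta_{t-1}\le0.\tag{10}$$

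**Scores.** Write $E_t=\theta_t^TG_t^{-1}\theta_t$. Condition 1 and $G_t\succeq G_{t-1}$ give $E_t\le2\tau$ for $t\ge j-1$. By the triangle inequality in the norm defined by $G_{t-1}^{-1}$,

$$\frac{r_t^TG_{t-1}^{-1}r_t}{1+h_t}\le\frac{1+h_t}{(1-\sigma_t)^2}\cdot8\tau\le32K\tau\le1.\tag{11}$$

Hence $G_t\preceq2G_{t-1}$, and so $E_t\ge\tau$ for $t\ge j$. With condition 1, this shows $E_{t-1}\ge\sigma_t$ for $j\le t\le k$. By (4), (9) and (10),

$$s_t\le\sigma_t-\frac{1+h_t}{1-\sigma_t}E_{t-1}\le0.$$

The last inequality is clear if $\sigma_t\le0$. If $\sigma_t>0$, it holds because the fraction exceeds one.

**Norms.** By (11), $\det G_t\le b^me^{32K\tau k}$. The smallest eigenvalue is at most the $m$-th root of the determinant, so

$$\|\theta_t\|^2\le W^2:=2\tau b\,e^{32K\tau k/m}\qquad(t\ge j-1).$$

In particular, $\|r_t\|\le4KW$. To bound $B_t$, note that $B_{j-1}=0$ and

$$B_t=\sum_{i=j}^t(\theta_i-\theta_{i-1})\pi_i^T,\qquad\pi_i=\frac{P_{i-1}^{-1}v_i}{1-\sigma_i}.$$

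If $v_{i+1}=v_i$, then passing from $i$ to $i+1$ divides both the numerator and the denominator of $\pi_i$ by $1+h_i$. Thus $\pi_i$ is constant on each run, and the sum telescopes there. Condition 2 now gives $\|B_t\|\le2W\cdot2K$.

Therefore $\|q_t\|\le6KW$, and condition 3 gives $\|z_t\|^2\le\frac14+\frac{72}{100}<1$. ∎

### Proof of Theorem IV.3

**Upper bound.** Since $u_t^2\le(1+\gamma)u_t-\gamma$, (3) gives $S_k^2/L_k\le V_k\le a+(1+\gamma)S_k-\gamma k$. Maximizing over $S_k$ yields

$$\gamma k\le a+(1+\gamma)^2L_k/4.$$

By Theorem IV.1, $k=O(\ell/\gamma)$, so (3) shows that $L_k$, $S_k$ and $V_k$ are $O(\ell)$. Hadamard's inequality, in an orthonormal basis containing $w^\star$, gives $\det A_k\le V_k(a+k)^{n-1}$. Thus $L_k\le(n-1+o(1))\ell$, as required.

**Lower bound.** Fix $\beta\in(0,1/10)$ and let $w^\star=e_1$. Asymptotic estimates may depend on $n,a,\beta$ and are uniform over rounds. A *tie* is a round with score zero. Begin with the ties $(\frac35,\frac45,0,\dots,0)$ and $(\frac45,-\frac35,0,\dots,0)$.

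*Stage 1: making $Q$ large.* Use the first two coordinates as base, and put $\tau=\gamma^{1-\beta}$. Choose $\theta_t$ by the eigenvector rule (10) until $\log\det(G_t/a)\ge(n-2)(1-2\beta)\ell$. Then play one more round with $\theta_t=0$. In each round, define $q_t$ by (9) and take $v_t=(\gamma,\alpha_t)$. We claim that $\alpha_t$ can be chosen so that

$$s_t=0,\qquad0\le\sigma_t\le8\tau,\qquad-9\gamma\le\alpha_t\le48(a+1)\tau.\tag{12}$$

Suppose this holds in the earlier rounds of the stage. By (5) and (10), each of them multiplied $\det G$ by at least $1+2\tau$, so there were $O(\ell/\tau)$ of them. Hence $P=(a+1)I+O(\ell\tau)$. The first coordinate of $\zeta$ is $\frac75+o(1)$, and the second lies between $\frac15-o(1)$ and $O(\ell)$. It follows that

$$\sigma_t=\omega_1\gamma+\omega_2\alpha_t,\qquad0\le\omega_1\le\frac3{2(a+1)},\quad\omega_2\ge\frac1{6(a+1)},$$

where $(\omega_1,\omega_2)=P^{-1}\zeta$. So every $\sigma_t\in[0,8\tau]$ is attained by some $\alpha_t$ in the claimed range, and then $h_t=O(\tau^2)$. Moreover,

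$$s_t=\sigma_t-\frac{1+h_t}{1-\sigma_t}\,\theta_{t-1}^TG_{t-1}^{-1}(\theta_{t-1}-\theta_t),$$

where the last factor lies in $[0,4\tau]$ and does not depend on $\alpha_t$. Thus $s_t\le0$ at $\sigma_t=0$ and $s_t>0$ at $\sigma_t=8\tau$. Continuity gives (12).

The stopping rule ensures $\|\theta_t\|^2\le2a\gamma^\beta$. By (9) and (5), $\|r_t\|=O(\gamma^{\beta/2})$ and $\|B_t\|=O(\ell\gamma^{\beta/2})$, so all vectors are admissible. Every round is a tie with $g_t=O(\tau)$. By (2), the stage ends with

$$Q\ge(n-2)(1-2\beta-o(1))\ell.\tag{13}$$

From now on we use only vectors $(v,Bv)$, with the matrix $B$ just obtained. They have norm $(1+o(1))\|v\|$, leave $B$ and $\theta=0$ unchanged, and have the same scores as in the base plane. We may therefore work in that plane, where (13) holds as well.

Apply Lemma IV.1 afresh to the planar sequence, with its first coordinate as base. The symbols $B,G,\theta,r,\sigma,h$ now refer to this splitting. With $E=\theta^2/G$,

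$$Q=S^2/V+E,\qquad\sigma_t=u_tS_{t-1}/V_{t-1}.$$

Initially $S,V,G=\Theta(1)$ and $B=o(1)$. The choice $r=-\sigma G/\theta$ produces a tie. It satisfies $r^2=\sigma^2G/E$, multiplies $G$ by at most $1+\sigma^2/E$, and does not decrease $Q$.

*Stage 2: inflating $V$.* Play $N=\lfloor(n-1)\ell/4\rfloor$ ties with $u_t=1-\beta$. Throughout, $\sigma=O(1)$ and $S^2/V\le N+O(1)$, so (13) gives $E\ge\ell/4$. Hence $G=O(1)$ and $r=O(\ell^{-1/2})$. The $i$-th of these rounds changes $B$ by $O(\ell^{-1/2}/i)$, so $B$ remains $o(1)$. The second coordinates $r+Bu_t$ are thus $o(1)$, and the vectors are admissible.

*Stage 3: using up $E$.* In the remaining rounds $u_t=\gamma$. If the length ever reaches $n\ell/\gamma$ we are done, so assume that it does not. Then $S,V=\Theta(\ell)$, $\sigma_t=\Theta(\gamma)$, $h_t=O(\gamma^2)$ and $\sigma_{t+1}=(1+o(1))\sigma_t$. As long as $r_t=o(1)$, (5) gives $B=o(1)$, and the vectors are admissible.

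Play ties while $E>\sqrt\gamma$. Each multiplies $G$ by $1+O(\gamma^{3/2})$, so $G=O(1)$ and $r=o(1)$ throughout. Each multiplies $\theta$ by $1+O(\sigma/E)=1+o(1)$. The stage therefore ends with $E=(1-o(1))\sqrt\gamma$ and, by (13),

$$S^2/V\ge(n-2)(1-2\beta-o(1))\ell.$$

*Stage 4: using the last coordinate.* Until $G\ge\gamma^{-(1-\beta)}$, use (9) to give $\theta_t$ the sign opposite to $\theta_{t-1}$, with $\theta_t^2/G_{t-1}=(1+\beta)\sigma_t/2$. Then $\theta_t^2=O(\gamma^\beta)$, so $r_t=o(1)$.

The first such round is a mistake because $E\gg\sigma$, and it multiplies $G$ by $1+o(1)$. In every later round $E_{t-1}=(1+\beta+o(1))\sigma_t/2$. By (4) and (5),

$$s_t=-(\beta+o(1))\sigma_t<0,\qquad\log(G_t/G_{t-1})=(2+2\beta+o(1))\sigma_t.$$

By (2) applied to the base, $S^2/V$ grows by $(2+o(1))\sigma_t$ in the same round. Over the whole stage it therefore gains $\big(\frac{1-\beta}{1+\beta}+o(1)\big)\ell\ge(1-2\beta)\ell$.

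At the end, $S^2/V\ge(n-1)(1-2\beta-o(1))\ell$ and $V\ge(1-\beta)^2N$. Hence $S\ge(1-3\beta)(n-1)\ell/2$ for small $\gamma$. On the other hand, $S\le\frac75+N+\gamma k$, where $k$ is the total length. So

$$\gamma k\ge(1-6\beta)\frac{(n-1)\ell}4-2.$$

Since $\beta$ can be taken arbitrarily small, the theorem follows. ∎
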